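\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Part}{Part}
\DeclareMathOperator{\sep}{sep}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\title{The diagram basis for permutation equivariant layers\\
via entrywise multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks on sets and graphs are built from linear layers that commute
with permutations. Godfrey, Rawson, Brown and Kvinge showed that these layers
have a basis made of Kronecker products of diagonal tensors, extending the
diagram basis of the partition algebra. Existing proofs order the set partitions
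that index the basis and then solve a triangular system. We give a proof that
needs neither step. Multiplying a diagram tensor entrywise by a Kronecker delta
\(\delta\) gives another diagram tensor, and the indicator of an orbit is a
diagram tensor times factors \(1-\delta\). The diagram tensors therefore span,
and a count shows that they are a basis. The argument is self-contained and
covers every field, every tensor order and every size of the underlying set.
\end{abstract}

\section{Introduction}

A model whose input is a set or a graph should not depend on how the elements or
nodes happen to be numbered. For a linear layer
\((\mathbb{R}^n)^{\otimes m}\to(\mathbb{R}^n)^{\otimes m'}\), this requirement is
equivariance with respect to the symmetric group \(\Sigma_n\). To train such a
layer, one chooses a basis of the equivariant maps and learns the coefficients
\citep{zaheer,maron}.

Two bases are in common use, both indexed by set partitions. The \emph{orbit
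basis} is the easier one to derive. The \emph{diagram basis} is the cheaper one
to compute with, because its elements factor as Kronecker products. That the
latter really is a basis is the main theorem of \citet{godfrey}, restated below
as Theorem~\ref{thm:basis}.

The usual proof writes diagram tensors in terms of orbit tensors, and must then
show that these equations can be inverted. We go directly in the required
direction. An orbit is described by equalities and inequalities between indices,
and ``unequal'' is one minus ``equal.'' So the description of an orbit is already
a formula for its indicator in terms of diagram tensors.

This note provides (i) a proof of the basis theorem that uses no ordering of
partitions, triangular matrix or M\"obius inversion, and (ii) as a by-product, the
expansion of any equivariant layer in the diagram basis. Since \citet{godfrey}
assert their results over every field, we work over an arbitrary field \(K\).

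\section{Related Work}

The relation between diagram and orbit tensors goes back to \citet{jones}, and
\citet{maron} obtained the orbit basis in the setting of graph networks. The
proof of \citet{godfrey} starts from the orbit basis. It attaches a linear
functional to each partition, shows that these functionals are triangular for the
refinement order, and applies an independence criterion for vectors indexed by a
poset.

Over \(\mathbb{C}\), the theorem also appears in work on quantum groups.
\citet{jung} proves independence and spanning by two recursions on the number of
blocks. The shortest proof we know of is that of \citet{gromada}, which draws on
lemmas of \citet{maassen}: each diagram tensor is the sum of the orbit tensors of
all coarser partitions, and this transformation is invertible. The reason for
invertibility is that the matrix becomes unitriangular once refinement is
extended to a total order, as explained in \citet[\S 2.4]{benkart} and
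\citet{pearce}. \citet[\S 2.4]{comes} carries out the same inversion recursively.
Section~\ref{sec:basis} compares this argument with ours.

The identities we use are classical. Expanding a product of factors \(1-\delta\)
is the method of \citet{whitney} for counting graph colorings, and it underlies
the random cluster expansion of the Potts model \citep{fortuin}. Its closest
relative in tensor form is the deletion--contraction law of \citet{gebhard} for
chromatic symmetric functions in noncommuting variables. Entrywise products of
diagram tensors follow the multiplication rule of the M\"obius algebra of
partitions \citep{solomon,greene}, with orbit tensors in the role of primitive
idempotents. Our contribution is the observation that this multiplication can
replace the whole triangularity argument, including when \(n\) is smaller than the
tensor order. None of the cited results is assumed in the proof.

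\section{Background}
\label{sec:background}

Let \(n\ge 1\) and \(l\ge 0\), and write \([n]=\{1,\dots,n\}\). We regard a tensor
\(v\in(K^n)^{\otimes l}\) as the function sending an index tuple
\(x=(x_1,\dots,x_l)\in[n]^l\) to the entry \(v(x)\). A permutation
\(\sigma\in\Sigma_n\) acts on tuples by
\(\sigma x=(\sigma(x_1),\dots,\sigma(x_l))\), and the invariant tensors are
\begin{equation}
  V=\big((K^n)^{\otimes l}\big)^{\Sigma_n}
   =\{v \mid v(\sigma x)=v(x)\text{ for all }\sigma\text{ and }x\}.
\end{equation}
The matrix of a linear map \((K^n)^{\otimes m}\to(K^n)^{\otimes m'}\) is a
function on \([n]^{m+m'}\), and the map is equivariant exactly when that function
is invariant. Thus for \(l=m+m'\), the space \(V\) is the space of permutation
equivariant linear layers.

Let \(\Part(l,n)\) be the set of partitions of \([l]\) into at most \(n\) nonempty
blocks. A tuple \(x\) determines \(\Pi(x)\in\Part(l,n)\), in which positions \(a\)
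and \(b\) share a block exactly when \(x_a=x_b\).

For \(\cP\in\Part(l,n)\), the \emph{diagram tensor} \(d_{\cP}\) is the Kronecker
product of the diagonal tensors \(\sum_{i=1}^n e_i^{\otimes|S|}\), one for each
block \(S\) of \(\cP\), each placed in the positions belonging to its block. Here
\(e_1,\dots,e_n\) is the standard basis of \(K^n\). An entry of a Kronecker product
is the product of the corresponding entries of its factors, so
\begin{equation}
\label{eq:entries}
  d_{\cP}(x)=
  \begin{cases}
    1 & \text{if \(x\) is constant on each block of \(\cP\),}\\
    0 & \text{otherwise.}
  \end{cases}
\end{equation}

\begin{remark}
\citet{godfrey} impose the bound on the number of blocks by writing a partition
as \(\{S_1,\dots,S_n\}\), with empty sets allowed. The theorem is false without
this bound (see Appendix~\ref{sec:examples}). For \(l=0\) there is just the empty
partition, whose diagram tensor is \(1\in K\).
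\end{remark}

\section{Entrywise multiplication of diagram tensors}

From now on, products of tensors are taken entry by entry, so
\((vw)(x)=v(x)w(x)\), and \(1\) denotes the all-ones tensor. For \(a,b\in[l]\), let
\(\delta_{ab}(x)\) be \(1\) if \(x_a=x_b\) and \(0\) otherwise. Write \(D\) for the
span of the \(d_{\cP}\) with \(\cP\in\Part(l,n)\).

\begin{lemma}
\label{lem:merge}
If \(v\in D\) and \(a,b\in[l]\), then \((1-\delta_{ab})v\in D\).
\end{lemma}

The reason is that multiplication by \(\delta_{ab}\) merges the blocks containing
\(a\) and \(b\). Appendix~\ref{sec:proofs} contains the proofs of this lemma and of
the theorem that follows.

\section{The diagram basis from a product formula}
\label{sec:basis}

For \(\cP\in\Part(l,n)\), let \(\sep(\cP)\) be the set of pairs \(\{a,b\}\) whose
members lie in different blocks of \(\cP\), and define
\begin{equation}
\label{eq:product}
  e_{\cP}:=d_{\cP}\prod_{\{a,b\}\in\sep(\cP)}(1-\delta_{ab}).
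\end{equation}
The first factor tests that indices in the same block are equal. The others test
that indices in different blocks are unequal. Hence
\begin{equation}
\label{eq:indicator}
  e_{\cP}(x)=
  \begin{cases}
    1 & \text{if \(\Pi(x)=\cP\),}\\
    0 & \text{otherwise.}
  \end{cases}
\end{equation}
These are the usual orbit tensors, written in a form to which
Lemma~\ref{lem:merge} applies.

\begin{theorem}[\citealp{godfrey}]
\label{thm:basis}
For every field \(K\) and all \(n\ge1\) and \(l\ge0\), the tensors \(d_{\cP}\) with
\(\cP\in\Part(l,n)\) form a basis of \(\big((K^n)^{\otimes l}\big)^{\Sigma_n}\).
\end{theorem}

Our proof shares two ingredients with the earlier ones: the entries
\eqref{eq:entries}, and the fact that tuples with the same partition differ by a
permutation. From there, the shortest earlier proof introduces the refinement
order, expands \(d_{\cP}\) over coarsenings, arranges the resulting matrix in
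triangular form and inverts it. We only apply Lemma~\ref{lem:merge} to
\eqref{eq:product} and count. The earlier proof is not long, so the saving lies
mainly in what has to be introduced: here there is no order to define and no
system to solve.

\begin{remark}
The coefficients of a layer can be read off from the same formula. For
\(F\subseteq\sep(\cP)\), let \(\cP/F\) be obtained from \(\cP\) by merging the blocks
of \(a\) and \(b\) for every \(\{a,b\}\in F\). For \(v\in V\), let \(v_{\cP}\) be its
common value on the tuples with \(\Pi(x)=\cP\). Multiplying out
\eqref{eq:product} in \(v=\sum_{\cP}v_{\cP}e_{\cP}\) gives
\[
  v=\sum_{\cP\in\Part(l,n)}v_{\cP}
    \sum_{F\subseteq\sep(\cP)}(-1)^{|F|}\,d_{\cP/F}.
\]
In the triangular approach, an explicit expansion requires the further step of
computing the M\"obius function of the partition lattice
\citep[\S 2.4]{benkart}.
\end{remark}

\section{Conclusion and open questions}

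Kronecker products make the diagram tensors cheap to apply, and entrywise
products explain why they form a basis. The argument depends on orbits being
described by tests that preserve the span of the proposed basis. It would be
interesting to know which other permutation groups used in machine learning
admit such tests together with a basis of Kronecker products.

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
By linearity we may take \(v=d_{\cP}\). Let \(\cQ\) be \(\cP\) with the blocks of
\(a\) and \(b\) merged, so \(\cQ=\cP\) if these blocks coincide. Then \(\cQ\) still
has at most \(n\) blocks, and \(\delta_{ab}d_{\cP}=d_{\cQ}\) by
\eqref{eq:entries}. Thus \((1-\delta_{ab})d_{\cP}=d_{\cP}-d_{\cQ}\in D\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Let \(E\) be the span of the \(e_{\cP}\) with \(\cP\in\Part(l,n)\). We claim that
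\[
  E\subseteq D\subseteq V\subseteq E.
\]
The first inclusion is Lemma~\ref{lem:merge}, applied to each factor in
\eqref{eq:product}. The second follows from \eqref{eq:entries}, since a
permutation of \([n]\) does not change which indices are equal. For the third,
suppose \(\Pi(x)=\Pi(y)\). Then \(x_a\mapsto y_a\) is a well-defined bijection
between two subsets of \([n]\), and it extends to a permutation \(\sigma\) with
\(\sigma x=y\). So for \(v\in V\) the entry \(v(x)\) depends only on \(\Pi(x)\), and
\(v\in E\) by \eqref{eq:indicator}.

The \(e_{\cP}\) have disjoint supports, and each is nonzero because the at most
\(n\) blocks of \(\cP\) can be given distinct values in \([n]\). Hence \(V=D=E\) has
dimension \(|\Part(l,n)|\). The \(d_{\cP}\) are a spanning family of exactly this
size, so they are a basis.
\end{proof}

\section{Examples}
\label{sec:examples}

We write a partition by separating its blocks with bars.

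\subsection{Layers on sets}
For \(l=2\) and \(n\ge2\), tensors are \(n\times n\) matrices. We have
\(d_{12}=\delta_{12}=I\) and \(d_{1|2}=\mathbf{1}\mathbf{1}^T\), the two matrices
used by \citet{zaheer}. Formula \eqref{eq:product} gives \(e_{12}=d_{12}\) and
\(e_{1|2}=d_{1|2}(1-\delta_{12})=d_{1|2}-d_{12}\).

\subsection{The bound on the number of blocks}
For \(l=3\), the product of any two or all three of
\(\delta_{12},\delta_{13},\delta_{23}\) is \(d_{123}\). For \(n\ge3\) we obtain
\begin{align*}
  e_{12|3}&=\delta_{12}(1-\delta_{13})(1-\delta_{23})
           =d_{12|3}-d_{123},\\
  e_{1|2|3}&=(1-\delta_{12})(1-\delta_{13})(1-\delta_{23})
           =d_{1|2|3}-d_{12|3}-d_{13|2}-d_{23|1}+2d_{123}.
\end{align*}
Both computations remain valid for \(n=2\) if \(d_{1|2|3}\) is defined by
\eqref{eq:entries}. The first involves only partitions with at most two blocks,
as in Lemma~\ref{lem:merge}. In the second, the product now vanishes, because
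three indices in \(\{1,2\}\) cannot all differ. It becomes a linear relation
expressing \(d_{1|2|3}\) in the four basis tensors of Theorem~\ref{thm:basis}.

\end{document}
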